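\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ll}{\mathbf{L}}
\newcommand{\Aa}{\mathbf{A}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\Ii}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Bb}{\mathrm{B}}
\newcommand{\Ee}{\mathrm{E}}
\newcommand{\Qq}{\mathrm{Q}}
\newcommand{\Xx}{\mathrm{X}}

\title[A short proof of block Krylov error estimates]
{A short proof of the error estimates for block Krylov approximations of graph kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel machines on graphs require a few columns of a matrix function of the graph Laplacian. Erb bounded the error of three block Lanczos methods and of Chebyshev interpolation for this task by explicit multiples of the best polynomial approximation error. The hardest ingredient, which is imported from the literature, is a nearly sharp bound for the Lebesgue constant of the Chebyshev--Lobatto grid. We give a short, self-contained proof of the whole theorem with the same constants. The three Lanczos methods are covered by one standard projection argument. For the Chebyshev method, we replace the classical evaluation and analysis of the Lebesgue constant by two observations: a product of numbers in $[0,1]$ is at most any one of its factors, and the cotangent is convex on $(0,\pi/2]$. We also obtain the error estimate for kernel predictors, in a non-asymptotic form, from a single identity.
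\end{abstract}

\maketitle

\section{Introduction}

Many kernels on a graph have the form $\phi(\Ll)$, where $\Ll$ is the graph Laplacian and $\phi$ is a positive function. To learn from data at a set $W$ of $N$ nodes, one needs the corresponding $N$ columns $\phi(\Ll)\Ee_W$. Krylov subspace methods approximate these columns by repeated multiplication with $\Ll$, and so remain practical when $\Ll$ is too large to diagonalize. We refer to \cite{Bergermann2026,Chen2024} for surveys and to \cite{Frommer2017} for block methods.

In \cite{Erb2023}, Erb compared several such methods for use in kernel machines. His main convergence result \cite[Theorem 4.2]{Erb2023} is stated in terms of the error $E_m(\phi)$ of best uniform approximation by polynomials of degree at most $m$. It bounds the Frobenius error by $2\sqrt N E_m(\phi)$ for the classical, global and sequential Lanczos methods, and by $\sqrt N(2+\frac2\pi\log(m+1))E_m(\phi)$ for Chebyshev interpolation. The aim of this note is to prove this theorem as simply as possible.

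The two halves of the theorem differ in depth. The Lanczos half follows from exactness on polynomials and the triangle inequality. This argument appears in \cite{Gallopoulos1992,Saad1992}, and for the classical block method in \cite{XuChen2022} and \cite[Section 9.2]{Chen2024}. In \cite{Erb2023} it is carried out for one of the three methods, and the changes for the other two are omitted. We keep the argument and claim no novelty for it. In Section \ref{sec:methods} we write the three methods as one orthogonal projection method, so that it has to be given only once. A common framework based on matrix-valued inner products was developed in \cite{Frommer2017}; for our purpose the familiar device of stacking columns is enough.

The Chebyshev half is obtained in \cite{Erb2023} by quoting \cite[Theorem 16.1]{Trefethen2013}. It is equivalent to the bound $1+\frac2\pi\log(m+1)$ for the Lebesgue constant of the Chebyshev--Lobatto grid. The classical route to this bound has two stages, see \cite{Smith2006} for a survey. First, following Ehlich and Zeller \cite{EhlichZeller1966}, one locates the maximum of the Lebesgue function for the Chebyshev zeros, evaluates it as a sum of cotangents, and compares the two grids. Then one shows that this sum minus its logarithmic main term is monotone, by an analysis of Riemann sums \cite[Section 1.3]{Rivlin1990}; see also \cite{CheneyRivlin1976}. Direct estimates of the interpolation kernel usually give a larger additive constant, which is not sufficient here. For example, the more general construction in \cite[Proposition 5.1]{Yang2026} gives $3+\frac2\pi\log m$ in this case.

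Our simplification lies mainly in this half, and is given in Section \ref{sec:errors}. We use the classical trigonometric interpolation kernel, and we arrive at the cotangent sum of \cite{EhlichZeller1966}, which we read as a Riemann sum as in \cite{CheneyRivlin1976,Rivlin1990}. However, the first stage shrinks to a one-line inequality applied to each pair of nodes, and the second to the midpoint inequality for a convex function. We need neither the exact value of a Lebesgue constant nor any monotonicity in $m$. The proof uses only the spectral theorem and elementary calculus. In exchange, it does not give the exact values and asymptotics that the classical route provides.

For completeness, we also derive the other two theorems of \cite{Erb2023}: positive definiteness in Section \ref{sec:cbl} and the estimate for kernel predictors in Section \ref{sec:predictors}. We begin in Section \ref{sec:kernels} with the notation.

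\section{Kernels and predictors on graphs}\label{sec:kernels}

Throughout, $\Ll\in\Rr^{n\times n}$ is a symmetric matrix with spectrum in $[0,\Lambda]$, where $\Lambda>0$. No other property of a graph Laplacian will be used. For a set $W=\{\mathrm w_1,\dots,\mathrm w_N\}$ of distinct nodes, the corresponding canonical unit vectors form the block
\[
\Ee_W=[e_{\mathrm w_1},\dots,e_{\mathrm w_N}]\in\Rr^{n\times N}.
\]
We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm on $[0,\Lambda]$. The letters $f$ and $\phi$ denote bounded real functions on $[0,\Lambda]$. With $\Pi_m$ the space of polynomials of degree at most $m$, we set
\[
E_m(\phi)=\inf_{q\in\Pi_m}\|\phi-q\|_\infty .
\]
If $\Aa$ is any symmetric matrix with spectrum in $[0,\Lambda]$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
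\|f(\Aa)\Bb\|_F\le\|f\|_\infty\|\Bb\|_F
\end{equation}
for every block $\Bb$ of matching size.

For a positive function $\phi$, a vector of labels $\mathrm y\in\Rr^N$ and a parameter $\gamma\ge0$, the regularized least squares (RLS) predictor $y\in\Rr^n$ is defined by
\begin{equation}\label{eq:rls}
y=\Xx\mathrm c,\qquad(\Ee_W^*\Xx+\gamma N\Ii_N)\,\mathrm c=\mathrm y,
\end{equation}
where $\Xx=\phi(\Ll)\Ee_W$.

\section{Block Krylov subspace methods}\label{sec:methods}

We recall the four approximations $p^{(\mathrm{kr})}_{f,m}(\Ll)\Ee_W$ of $f(\Ll)\Ee_W$ that occur in the theorem, keeping the notation of \cite{Erb2023} and working in exact arithmetic.

Let $\Aa$ be symmetric with spectrum in $[0,\Lambda]$, and let $\Bb$ be a vector or a block. The Lanczos process for $(\Aa,\Bb)$ orthonormalizes the columns of $\Bb,\Aa\Bb,\dots,\Aa^m\Bb$. It delivers a basis matrix $\Qq$ and a Lanczos matrix $\Hh$ with
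\begin{equation}\label{eq:basis}
\Qq^*\Qq=\Ii,\qquad\Hh=\Qq^*\Aa\Qq,\qquad
\Qq\Qq^*\Aa^j\Bb=\Aa^j\Bb\quad(0\le j\le m).
\end{equation}
The resulting approximation of $f(\Aa)\Bb$ is
\begin{equation}\label{eq:projection}
\Qq f(\Hh)\Qq^*\Bb .
\end{equation}
For a unit vector $x$, we have $x^*\Hh x=(\Qq x)^*\Aa(\Qq x)\in[0,\Lambda]$. Hence the symmetric matrix $\Hh$ has its spectrum in $[0,\Lambda]$, and $f(\Hh)$ is defined.

\subsection{Classical block Lanczos method}\label{sec:cbl}

The block $p^{(\mathrm{cbl})}_{f,m}(\Ll)\Ee_W$ is \eqref{eq:projection} for $\Aa=\Ll$ and $\Bb=\Ee_W$. The following statement, which we do not need later, can be read off at once, in essentially the same way as in \cite{Erb2023}.

\begin{proposition}[{\cite[Theorem 3.1]{Erb2023}}]
If $\phi>0$ on $[0,\Lambda]$, then $\Ee_W^*p^{(\mathrm{cbl})}_{\phi,m}(\Ll)\Ee_W$ is a symmetric positive definite matrix.
\end{proposition}

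\begin{proof}
The matrix equals $\mathrm F^*\phi(\Hh)\mathrm F$ with $\mathrm F=\Qq^*\Ee_W$. Here $\phi(\Hh)$ is symmetric positive definite, and $\mathrm F$ is injective because $\Qq\mathrm F=\Ee_W$.
\end{proof}

\subsection{Global and sequential Lanczos methods}

We identify an $n\times N$ block with the vector in $\Rr^{nN}$ obtained by stacking its columns. The Frobenius inner product then becomes the Euclidean one, the block $\Ee_W$ becomes a single vector $\Bb$, and multiplication by $f(\Ll)$ becomes multiplication by $f(\Aa)$, where $\Aa=\operatorname{diag}(\Ll,\dots,\Ll)$.

The global method, which goes back to \cite{Jbilou1999}, orthonormalizes the blocks $\Ee_W,\Ll\Ee_W,\dots,\Ll^m\Ee_W$ in the Frobenius inner product. It is thus the ordinary Lanczos method for this pair $(\Aa,\Bb)$, and $p^{(\mathrm{gbl})}_{f,m}(\Ll)\Ee_W$ is given by \eqref{eq:projection}.

The sequential method applies the ordinary Lanczos method to each pair $(\Ll,e_{\mathrm w_i})$, with a basis matrix $\Qq^{(i)}$. Its result $p^{(\mathrm{sbl})}_{f,m}(\Ll)\Ee_W$ is thus \eqref{eq:projection} for the same pair $(\Aa,\Bb)$ and $\Qq=\operatorname{diag}(\Qq^{(1)},\dots,\Qq^{(N)})$. The relations \eqref{eq:basis} hold block by block.

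\subsection{Chebyshev method}

Let $m\ge1$ and $\lambda(\theta)=\frac\Lambda2(1-\cos\theta)$. We denote by $p^{(\mathrm{cheb})}_{f,m}\in\Pi_m$ the polynomial that interpolates $f$ at the Chebyshev--Lobatto nodes $\lambda(j\pi/m)$, $0\le j\le m$. The method returns $p^{(\mathrm{cheb})}_{f,m}(\Ll)\Ee_W$.

\section{Error estimates}\label{sec:errors}

All four methods are linear in $f$. By Lebesgue's classical argument, it therefore suffices to know that they are exact on $\Pi_m$ and to bound their norms. We start with the Lanczos methods.

\begin{lemma}\label{lem:lanczos}
For $\mathrm{kr}\in\{\mathrm{cbl},\mathrm{gbl},\mathrm{sbl}\}$, every $q\in\Pi_m$ and every $f$, we have
\[
p^{(\mathrm{kr})}_{q,m}(\Ll)\Ee_W=q(\Ll)\Ee_W,\qquad
\big\|p^{(\mathrm{kr})}_{f,m}(\Ll)\Ee_W\big\|_F\le\sqrt N\,\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Since $\Qq\Qq^*$ fixes $\Bb,\Aa\Bb,\dots,\Aa^m\Bb$, we have
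\[
\Qq\Hh^j\Qq^*\Bb=(\Qq\Qq^*\Aa)^j\,\Qq\Qq^*\Bb=\Aa^j\Bb\qquad(0\le j\le m).
\]
This is the first claim. The second follows from \eqref{eq:spectral} for $\Hh$, since $\Qq$ and $\Qq^*$ do not increase norms and $\|\Bb\|_F=\sqrt N$.
\end{proof}

The core of the proof is the corresponding bound for the Chebyshev method.

\begin{lemma}\label{lem:cheb}
For $m\ge1$ and every $f$, we have
\[
\big\|p^{(\mathrm{cheb})}_{f,m}\big\|_\infty\le\Big(1+\frac2\pi\log(m+1)\Big)\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of the $2m$ multiples of $\pi/m$ modulo $2\pi$. The kernel
\[
D(s)=\frac1{2m}\Big(1+2\sum_{k=1}^{m-1}\cos ks+\cos ms\Big)=\frac{\sin ms}{2m}\cot\frac s2
\]
equals $1$ at $s=0$ and vanishes on the rest of $\Theta$. (For the closed form, multiply by $\sin\frac s2$ and telescope.) Therefore
\begin{equation}\label{eq:cardinal}
p^{(\mathrm{cheb})}_{f,m}(\lambda(\theta))=\sum_{\vartheta\in\Theta}f(\lambda(\vartheta))\,D(\theta-\vartheta).
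\end{equation}
Indeed, the right side is an even trigonometric polynomial of degree at most $m$, hence a polynomial of degree at most $m$ in $\lambda(\theta)$, and it has the required values at the nodes. It remains to bound $\sum_{\vartheta\in\Theta}|D(\theta-\vartheta)|$ for $\theta\notin\Theta$.

Put $h=\frac\pi{2m}$ and $\alpha_k=(2k-1)h$ for $1\le k\le m$. Write $\theta=\theta_0+t$, where $\theta_0$ lies midway between two neighbors in $\Theta$ and $|t|<h$. Then $\Theta$ consists of the $m$ pairs $\theta_0\pm\alpha_k$. As a polynomial in $\cos t$, the function $\cos mt$ has degree $m$ and the zeros $\cos\alpha_1,\dots,\cos\alpha_m$, and it equals $1$ at $t=0$. Thus, for every $k$,
\begin{equation}\label{eq:product}
\cos mt=\prod_{l=1}^m\frac{\cos t-\cos\alpha_l}{1-\cos\alpha_l}
\le\frac{\cos t-\cos\alpha_k}{1-\cos\alpha_k},
\end{equation}
because all factors lie in $(0,1]$. Since $|\sin m(\alpha_k\pm t)|=\cos mt$ and $0<\alpha_k\pm t<\pi$, the $k$th pair contributes
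\begin{align*}
|D(t-\alpha_k)|+|D(t+\alpha_k)|
&=\frac{\cos mt}{2m}\Big(\cot\frac{\alpha_k-t}2+\cot\frac{\alpha_k+t}2\Big)\\
&=\frac{\cos mt\,\sin\alpha_k}{m(\cos t-\cos\alpha_k)}
\le\frac{\sin\alpha_k}{m(1-\cos\alpha_k)}
=\frac2\pi\,h\cot\frac{\alpha_k}2 .
\end{align*}
For $k=1$ we use $h\cot\frac h2\le2$. For $k\ge2$, the cotangent is convex on $[(k-1)h,kh]$, so its integral over this interval is at least $h$ times its value at the midpoint $\alpha_k/2$. Summing over $k$ gives
\begin{equation}\label{eq:sum}
\sum_{\vartheta\in\Theta}|D(\theta-\vartheta)|
\le\frac2\pi\Big(2+\int_h^{\pi/2}\cot s\,ds\Big)=\frac2\pi\,(2-\log\sin h).
\end{equation}
Finally, $\frac{h^2}6\le\frac1{2m^2}\le\frac1{m+1}$ implies $\sin h\ge h(1-\frac{h^2}6)\ge\frac\pi{2(m+1)}$. The right side of \eqref{eq:sum} is therefore at most $\frac2\pi(2-\log\frac\pi2)+\frac2\pi\log(m+1)$, and $\frac2\pi(2-\log\frac\pi2)=0.985\ldots<1$.
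\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{Erb2023}}]\label{thm:main}
Suppose that the eigenvalues of the symmetric matrix $\Ll$ lie in $[0,\Lambda]$. For $\mathrm{kr}\in\{\mathrm{cbl},\mathrm{gbl},\mathrm{sbl}\}$ and $m\ge0$, we have
\[
\big\|\phi(\Ll)\Ee_W-p^{(\mathrm{kr})}_{\phi,m}(\Ll)\Ee_W\big\|_F\le2\sqrt N\,E_m(\phi).
\]
For $m\ge1$, the Chebyshev method satisfies
\[
\big\|\phi(\Ll)\Ee_W-p^{(\mathrm{cheb})}_{\phi,m}(\Ll)\Ee_W\big\|_F
\le\sqrt N\Big(2+\frac2\pi\log(m+1)\Big)E_m(\phi).
\]
\end{theorem}

\begin{proof}
Let $q\in\Pi_m$ and $f=\phi-q$. Each method is linear and exact on $\Pi_m$, so it makes the same error for $\phi$ as for $f$. By \eqref{eq:spectral} and the two lemmas, this error is at most
\[
\|f(\Ll)\Ee_W\|_F+\big\|p^{(\mathrm{kr})}_{f,m}(\Ll)\Ee_W\big\|_F\le(1+C)\sqrt N\,\|\phi-q\|_\infty,
\]
where $C=1$ for the Lanczos methods and $C=1+\frac2\pi\log(m+1)$ for the Chebyshev method. Now take the infimum over $q$.
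\end{proof}

\begin{remark}
(i) Lemma \ref{lem:cheb} cannot be avoided, since it follows in turn from Theorem \ref{thm:main}. To see this, let $\|f\|_\infty\le1$ and let $\xi\in[0,\Lambda]$ not be a node. After a change of sign we may assume that $p^{(\mathrm{cheb})}_{f,m}(\xi)\ge0$. Choose a continuous $\phi$ with values in $[1,3]$ that equals $2+f$ at the nodes and $1$ at $\xi$. Then $E_m(\phi)\le1$, while for $n=N=1$ and $\Ll=[\xi]$ the Chebyshev error is $1+p^{(\mathrm{cheb})}_{f,m}(\xi)$.

(ii) There is little room for cruder estimates in Lemma \ref{lem:cheb}. The best possible factor is $\frac2\pi\log m+0.9625\ldots+o(1)$ as $m\to\infty$, see \cite{EhlichZeller1966,Rivlin1990}.

(iii) Lemma \ref{lem:lanczos} uses only \eqref{eq:basis}. The first bound of Theorem \ref{thm:main} therefore remains valid if linearly dependent columns are dropped during the Lanczos process, or if the basis is enlarged.
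\end{remark}

\section{Error estimates for the kernel predictors}\label{sec:predictors}

Replacing $\Xx=\phi(\Ll)\Ee_W$ in \eqref{eq:rls} by an approximation $\tilde\Xx$ gives coefficients $\tilde{\mathrm c}$ and a predictor $\tilde y$. In \cite[Theorem 5.1]{Erb2023}, the error $y-\tilde y$ is bounded asymptotically by expanding a perturbed inverse. Subtracting the two linear systems, as is usual in perturbation theory, is shorter and gives a bound without a remainder term.

\begin{theorem}\label{thm:predictor}
Let $0<\phi_{\min}\le\phi\le\phi_{\max}$ on $[0,\Lambda]$, let $\gamma\ge0$, and set $\sigma=\phi_{\min}+\gamma N$. If $\tilde\Xx\in\Rr^{n\times N}$ satisfies $\delta:=\|\Xx-\tilde\Xx\|_2<\sigma$, then $\tilde y$ is uniquely defined and
\[
\|y-\tilde y\|_2\le\frac{\|\mathrm y\|_2}{\sigma-\delta}\Big(1+\frac{\phi_{\max}}\sigma\Big)\delta .
\]
\end{theorem}

\begin{proof}
Put $\Delta=\Xx-\tilde\Xx$ and $\Mm=\Ee_W^*\Xx+\gamma N\Ii_N$. The matrix $\Mm$ is symmetric with eigenvalues at least $\sigma$, so the singular values of $\Mm-\Ee_W^*\Delta$ are at least $\sigma-\delta>0$. Hence $\tilde{\mathrm c}$ exists, is unique, and satisfies $\|\tilde{\mathrm c}\|_2\le\|\mathrm y\|_2/(\sigma-\delta)$. From $\Mm\mathrm c=\mathrm y=(\Mm-\Ee_W^*\Delta)\tilde{\mathrm c}$ we obtain
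\[
y-\tilde y=\Xx(\mathrm c-\tilde{\mathrm c})+\Delta\tilde{\mathrm c}
=(\Ii_n-\Xx\Mm^{-1}\Ee_W^*)\,\Delta\tilde{\mathrm c}.
\]
The matrix in the last parentheses has spectral norm at most $1+\phi_{\max}/\sigma$.
\end{proof}

\begin{remark}
For any convergent method we have $\delta\to0$ as $m\to\infty$, and the bound becomes $\frac{\|\mathrm y\|_2}{\sigma}(1+\frac{\phi_{\max}}\sigma)\delta+\mathcal O(\delta^2)$. This is the estimate of \cite[Theorem 5.1]{Erb2023}. Since $\tilde\Xx$ is arbitrary, the squared Chebyshev method considered there is included.
\end{remark}

\section{Conclusion}

The error estimates of \cite{Erb2023} come down to one norm bound for orthogonal projection and one for Chebyshev interpolation. The first is standard and serves all three Lanczos methods at once. The second, usually taken from the detailed theory of Lebesgue constants, follows with its full constant from the product inequality \eqref{eq:product} and the convexity of the cotangent.

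\end{document}
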